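# POLICIES WITHOUT MEMORY FOR THE INFINITE-ARMED BANDIT WITH ARBITRARILY VARYING ARMS

Claude

*Autonomous unpublished manuscript*

We study a bandit with infinitely many arms, each carrying an arbitrary sequence of success probabilities drawn from a common unknown distribution. We show that a single stopping rule, applied afresh to every arm, has regret $O(n/\log\log n)$ against the best fixed fraction of the arms, uniformly over all distributions. This stationary policy has no clock, never returns to an arm, and carries nothing across a switch. We then prove that no stationary policy has regret of smaller order, even when there are only three sequences. Finally, we show that no stationary policy attains the long-run average of the best arms almost surely for every distribution, whereas a policy that merely counts its arms does.

## 1. INTRODUCTION

Suppose that we face infinitely many Bernoulli arms whose success probabilities change with time. Each arm carries an unknown sequence $\theta=(\theta_1,\theta_2,\ldots)$ in $[0,1]$ and, if pulled at time $t$, succeeds with probability $\theta_t$. The sequences of different arms are i.i.d. with an unknown distribution $\mu$, about which we assume nothing. They need not converge, be stationary, or vary slowly.

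A policy is *without memory* if every switch is to a new arm and the decision to discard the $i$th arm depends only on $i$, on that arm's outcomes, and on independent randomization. It is *stationary* if the decision does not depend on $i$ either. A stationary policy is thus one randomized stopping rule, used over and over. It knows neither the time nor the horizon, and it can never compare two arms.

We show that such a policy can nevertheless do as well as the best arms, and we determine how quickly. The optimal order of the regret after $n$ pulls is
$$\frac{n}{\log\log n}.$$
In the policy that achieves it, each arm is given a random time scale and a random target, and is kept for a limited period as long as it meets the target on that scale. We also show that stationarity, although compatible with optimality of the expected average reward, is incompatible with almost sure optimality.

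Herschkorn, Peköz, and Ross [7] studied policies without memory for constant sequences, a case of the problem of Mallows and Robbins [9]; see also Berry et al. [2] and Peköz [10]. They gave a nonstationary policy that is optimal for every distribution and asked whether a stationary policy can be. Our results answer the corresponding question for arbitrary sequences, under both the expected and the almost sure criterion.

For finitely many arbitrary sequences, with recall, Auer et al. [1] obtain regret of order $\sqrt n$ by maintaining a weight for each arm. Xu and Zhao [11] and Brukhim, Cesa-Bianchi, and Ciliberto [3] reduce the storage, but their policies still carry statistics across switches.

The closest work is that of Feige, Koren, and Tennenholtz [6]. In their hidden bandit the player can only stay or switch, and a switch away from a decoy arm reaches an arbitrary reference sequence with a fixed probability. They obtain regret $O(n\log\log n/\log^{1/4}n)$ with a policy that remembers a time scale and the rewards of earlier arms. They also consider stationary policies, which they call semi-Markovian. For these they prove a lower bound of order $n/\log n$, and they match it when the two sequences differ by a constant. For general sequences we know of no earlier sublinear bound for a stationary policy, and no lower bound above $n/\log n$.

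Two ideas in our upper bound come from [6]. One is to weight arms exponentially in their rewards. The other, related to work of Drucker [4], is that a bounded sequence is nearly constant on most scales. A stationary policy cannot select a scale and remember it, so ours uses all scales at once and prevents any one of them from dominating.

The stationary policy is in Section 2 and the matching lower bound in Section 3. Section 4 treats the almost sure criterion.

In what follows, $X_t$ is the reward at time $t$, and $\bar X_n$ and $\bar\theta_n$ are averages over the first $n$ times. For $0<p\le1$, the *regret* against the best fraction $p$ of the arms is
$$R_n(p)=n\Big(\sup_{\nu\le\mu/p}E_\nu\bar\theta_n-E\bar X_n\Big),$$
where $\nu$ ranges over probability distributions. If $\mu$ is uniform on $K$ sequences, then $R_n(1/K)$ is the usual regret against the best of them. We write $c$ for the essential supremum of $\liminf_n\bar\theta_n$. A *renewal* occurs at time $t$ if an arm is pulled for the first time at $t$. Intervals are sets of integers, $\log$ has base 2, and $C$ denotes an absolute constant that may change from line to line.

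## 2. A STATIONARY POLICY

Put $L_0=1$ and, for $z\ge1$,
$$M_z=\lceil\tfrac1{20}\log(z+1)\rceil,\qquad K_z=2^{M_z},\qquad B_z=K_z^2L_{z-1},\qquad L_z=K_z^2B_z.$$
Thus $K_z$ is of order $z^{1/20}$.

For $1\le J\le\infty$, define the stationary policy $\pi_J$ as follows. For each new arm, draw a *level* $z\le J$ and a *target* $i\in\{0,\ldots,M_z\}$ with probability $w2^i/L_z$, where $w$ is the normalizing constant. Pull the arm in blocks of $B_z$ pulls. Discard it at the end of the first block whose proportion of successes is below $i/M_z$, or after $L_z$ pulls if there is no such block.

**THEOREM 1:** *For every $\mu$, every $p$, and every $n\ge4$, the policy $\pi_\infty$ satisfies*
$$R_n(p)\le C\log(2/p)\,\frac{n}{\log\log n}.$$
*In particular, $\liminf_nE\bar X_n\ge c$ for every $\mu$.*

**PROOF OF THEOREM 1:** We treat all $J$ at once. Let $h$ be the largest $z\le J$ with $L_z\le n$. We shall show that, if $h\ge2$, then $\pi_J$ satisfies
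$$R_n(p)\le C\log(2/p)\,\frac n{\log h}.\tag{1}$$
Because $\log L_z=O(z\log z)$, this gives the first assertion. The second follows from Fatou's lemma on taking $\nu$ to be $\mu$ conditioned on $\{\liminf\bar\theta_n>c-\varepsilon\}$.

Fix $\nu\le\mu/p$ and put $r_t=E_\nu\theta_t$. The *loss* on an arm is the sum of $r_t-X_t$ over the times at which it is pulled. Divide $(s,s+L_z]$ into blocks of length $B_z$. Let $o_z(s)$ be the $\nu$-expectation of the difference between the largest and smallest block averages of $\theta$.

**LEMMA 1:** *Suppose a renewal occurs at time $s+1$, and condition on the past. Let $\lambda_i$ and $\tau_i$ be the expected loss and the expected number of pulls if the new arm has level $z$ and target $i$. Then*
$$\sum_i2^i\lambda_i\le\frac{\log(64/p)}{M_z}\sum_i2^i\tau_i+2K_zL_z\big(o_z(s)+K_z^{-2}\big).$$

**PROOF OF LEMMA 1:** We omit the subscript $z$. Let $u(\theta)$ be the smallest block average of $\theta$, and let $\bar u=E_\nu u$. Every block average of $r$ is at most $\bar u+o(s)$, and every block played, except perhaps the last, meets the target. Hence
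$$\lambda_i\le(\bar u-i/M)\tau_i+Lo(s)+B.$$
Since $\sum_i2^i\le2K$, the last two terms give the last term of the lemma.

Consider an arm with sequence $\theta$ and target $\max(0,\lfloor Mu(\theta)\rfloor-1)$. By the Azuma–Hoeffding inequality, it fails some block with probability at most
$$K^2e^{-2B/M^2}\le4^Me^{-4M}\le\tfrac12.$$
Using $\mu\ge p\nu$ and Jensen's inequality, we obtain
$$W\equiv\sum_i2^i\tau_i\ge\frac{pL}2E_\nu2^{Mu-2}\ge\frac{pL}8\,2^{M\bar u}.$$
For real $a$ we have $\sum_i2^i(a-i)^+\le4\cdot2^a$. With $d=\log(32/p)$, it follows that
$$\sum_i2^i(M\bar u-i)\tau_i\le dW+4L\,2^{M\bar u-d}\le(d+1)W.$$
Dividing by $M$ proves the lemma. ■

We next show that renewals cannot cluster. An arm of level $k$ and target 0 is pulled exactly $L_k$ times. For $z\le J$, each renewal therefore contributes, in conditional expectation, at least $wz$ pulls at levels not exceeding $z$. The arms of such levels that are started in an interval $I$ have at most $|I|+L_z$ pulls in all. Consequently, whatever the sequences,
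$$E[\text{number of renewals in }I]\le\frac{2|I|}{wz}\qquad\text{if }|I|\ge L_z.\tag{2}$$

Call a level *middle* if $\sqrt h\le z<h$. By (2), the expected number of renewals up to time $n$ is at most $2n/(wh)$. The expected number of pulls at level $z$ up to time $n$ is therefore at most
$$(4n/h)\,K_z\min(1,n/L_z).$$
Either $J=h$ or $n<L_{h+1}$, so the levels that are not middle account for at most $CnK_h/\sqrt h$ pulls in expectation. A middle arm runs past time $n$ by at most $L_{h-1}\le nK_h^{-4}$ pulls. Applying Lemma 1 to the middle levels, we get
$$E\sum_{t\le n}(r_t-X_t)\le C\log(2/p)\frac n{\log h}+\sum_{z\text{ middle}}2wK_z\,E\sum_s\big(o_z(s)+K_z^{-2}\big),\tag{3}$$
where $s+1$ ranges over the renewal times up to $n$.

It remains to bound the last sum. Let $n'\le2n$ be the least multiple of $L_h$ that is at least $n$. For $z\le h$, divide $(0,n']$ into consecutive *$z$-cells* of length $L_z$, and let $Y_z(t)$ be the average of $\theta$ over the $z$-cell containing $t$. For fixed $\theta$ and uniformly distributed $t$, the sequence $Y_h,\ldots,Y_0$ is a martingale in $[0,1]$. If $\sigma_z^2$ denotes the mean square of $Y_{z-1}-Y_{z+1}$, then orthogonality of the increments gives
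$$\sum_{z=1}^{h-1}\sigma_z^2\le1.$$

For a $(z+1)$-cell $I$, let $D(I)$ be the maximum of $|Y_{z-1}-Y_{z+1}|$ on $I$. The number of $(z-1)$-cells in $I$ is at most $K_{z+1}^8$, so the average of $D(I)$ over all $I$ is at most $K_{z+1}^4\sigma_z$.

A block of length $B_z$ consists of whole $(z-1)$-cells and at most $L_{z-1}$ other times. Thus, if $(s,s+L_z]\subset I$, then
$$o_z(s)\le2E_\nu D(I)+2K_z^{-2}.$$
The remaining renewals in $I$ lie among its last $L_z$ times, and for these we use $o_z(s)\le1$. Apply (2) to $I$ and to its last $L_z$ times. The term of (3) indexed by $z$ is then at most
$$\frac{4n'K_z}z\big(2K_{z+1}^4E_\nu\sigma_z+4K_z^{-2}\big)\le Cn\big(z^{-3/4}E_\nu\sigma_z+z^{-21/20}\big).$$
By the Cauchy–Schwarz inequality, the sum over the middle levels is at most $Cnh^{-1/40}$. This proves (1). ■

The proof uses only that the conditional probability of a success is *at least* $\theta_t$. Theorem 1 therefore holds against an adversary who sees the whole past and may raise the success probabilities at will. In particular, it suffices that each new arm follow one fixed sequence with probability $p$, the other arms being chosen adaptively to mislead the player.

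## 3. A LOWER BOUND FOR STATIONARY POLICIES

The policy of Section 2 converges slowly, but no stationary policy converges faster.

**THEOREM 2:** *For every stationary policy there are infinitely many $n$ for which some $\mu$, uniform on three sequences $\theta'\le\theta''\le\theta'''$, gives*
$$R_n(1/3)>2^{-22}\,\frac n{\log\log n}.$$

The idea is as follows. A policy with small regret must spread its holding times over many scales, for otherwise the best arm could improve just while another is being held. But if the holding times for one sequence lie mainly in some range of scales, then those for a slightly better sequence must lie there far more heavily. This lets us halve the range at the price of a small increase in the success probabilities. There are about $\log n$ scales, so about $\log\log n$ increases give a contradiction.

**PROOF OF THEOREM 2:** Suppose the assertion fails for some policy. For a large integer $m$, to be chosen later, put
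$$N=2^{2^m},\qquad\Delta=\frac{2^{-22}}m,\qquad\gamma=2^{17}\Delta=\frac1{32m},\qquad S=32m.$$
For every ordered triple of sequences, the regret is nondecreasing in $n$, and hence
$$R_n(1/3)\le\Delta\max(n,N)\qquad\text{for all }n.\tag{4}$$
By stationarity, (4) applies afresh from any renewal.

**LEMMA 2:** *Suppose $\theta'\le\theta''=\theta'''\le\frac12$. For $t\ge1$ and $\ell\ge N$, the probability of no renewal in $(t,t+\ell]$ is at most $12\Delta(1+\sqrt{t/\ell})$.*

**PROOF OF LEMMA 2:** Call this probability $q$. By symmetry, with probability at least $q/2$ an arm not of the third type is held throughout $[t,t+\ell]$. The probability of this event is unchanged if we raise $\theta'''$ to 1 after time $t$. Then (4) gives $q\ell/4\le\Delta(t+\ell)$, that is,
$$q\le4\Delta(t+\ell)/\ell.$$
This is at most $12\Delta$ if $t\le2\ell$.

If $t>2\ell$, the same inequality shows that $(\lfloor t/2\rfloor,t]$ contains a renewal except with probability $8\Delta$. Starting again from that renewal replaces $t$ by at most $\lceil t/2\rceil$. By induction, $q\le12\Delta+8\Delta\log(t/\ell)$, which implies the stated bound. ■

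We now construct random sequences. Let $U_2,U_3,\ldots$ be independent and uniform on $(-1,1)$. For real $k\ge1$, call $t$ a *$k$-mark* if $|U_t|\le1/k$. The mark is *up* or *down* according to the sign of $U_t$. A *$k$-segment* begins at time 1 and at each $k$-mark. Segment lengths are geometric with mean $k$, and the segments for different $k$ are nested. A segment is *busy* if it contains a renewal.

Suppose that $j\le m+1$ and that scales $k_1,\ldots,k_j$ have been chosen with $k_1\ge N^2$ and $k_{l+1}\ge Sk_l$. Define a Markov chain $Z^j$ on $\{0,\ldots,j\}$ by the following rules.

- If $t$ is an up $k_l$-mark for some $l\le j$ exceeding the current state, move to the largest such $l$.
- If the current state is $l\ge1$ and $t$ is a down $k_l$-mark, move to 0.
- Otherwise, stay.

Put $\theta^j_t=\frac14+\gamma Z^j_t$, which is at most $\frac12$. In the *pure $j$-system*, every arm has the sequence $\theta^j$. In the *mixed $j$-system*, both $Z^{j-1}$ and $Z^j$ start at 0, and an arm has the sequence $\theta^{j-1}$ with probability $\frac13$ and $\theta^j$ otherwise. Arms of the former kind are *decoys*.

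Call a $k_j$-segment *active* if it begins with an up mark. On active segments, $Z^j=j$ and $\theta^j\ge\theta^{j-1}+\gamma$. On all other segments of the mixed system, $Z^j=Z^{j-1}$.

Given the $U_t$, Lemma 2 applies to either system. Let $k\ge N^2$, and consider a $k$-segment of length $\ell$ that begins $t$ steps after a renewal. Its conditional probability of not being busy is at most
$$Q=12\Delta\big(1+\sqrt{t/\ell}\big)+1_{\{\ell<N\}}.$$
If the segment begins at a stopping time, then $\ell$ is independent of $t$, with $E\ell^{-1/2}\le3k^{-1/2}$ and $P\{\ell<N\}\le1/N\le\Delta$. Therefore, for $a\ge1$,
$$EQ\le50\Delta\sqrt a\qquad\text{if }Et\le ak.\tag{5}$$

For $N^2\le k\le H$, consider the expected number of busy $k$-segments before the first $H$-mark in the pure $j$-system. Minimize it over the initial state of $Z^j$, and divide by $H/k$, the expected number of all such segments. Call the result $f_j(k,H)$. It has two properties:
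$$f_j(k,H)\ge f_j(k,k')\,f_j(k',H)\qquad\text{if }k\le k'\le H,\tag{6}$$
$$f_j(k,H)\ge\tfrac12\qquad\text{if }H\le Sk.\tag{7}$$

To obtain (6), apply the Markov property at the first renewal of each busy $k'$-segment. For (7), note that the number $A$ of $k$-segments before the first $H$-mark is geometric with mean $H/k$ and is independent of their lengths. By (5) and Jensen's inequality, the expected number that are not busy is at most
$$\sum_{a\ge1}P\{A\ge a\}\,50\Delta\sqrt a\le50\Delta(H/k)^{3/2}\le\frac H{2k}.$$

In the next two lemmas, $1\le j\le m+1$, $k=k_j$, and $H\ge Sk$. An unqualified segment is a $k$-segment, and all counts stop just before the first $H$-mark. The first lemma says that the policy cannot time its switches so as to avoid a state.

**LEMMA 3:** *In the pure or mixed $j$-system, and for each state $i$, the expected number of segments containing a renewal at which $Z^j=i$ is at least one quarter of the expected number of busy segments.*

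**PROOF OF LEMMA 3:** Start at the first renewal of a busy segment. It suffices to show that, with probability at least $\frac14$, the next segment precedes the first $H$-mark and contains a renewal in state $i$.

In this proof write $k_{j+1}=H$. Perform the following step for $l=j,j-1,\ldots,\max(i,1)$ in turn. Wait for the next $k_l$-mark that is down, if $l>i$, or up, if $l=i$. Then proceed to the first renewal in the $k_l$-segment that this mark begins.

The step fails if there is no such renewal, which by (5) has probability at most $71\Delta$. It also fails if one of the $k_l$-marks encountered, including the awaited one, is a $k_{l+1}$-mark. This has probability at most $2/S$. The first step uses the very next $k$-mark with probability $\frac12$. Hence, with probability at least
$$\tfrac12-(m+1)(71\Delta+2/S)\ge\tfrac14,$$
it does so and no step fails.

On this event the segments reached are nested. After a down step $l$ the state is below $l$, and after an up step $i$ it equals $i$. The last renewal is therefore in state $i$. ■

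**LEMMA 4:** *Let $\eta=1/40$. If $f_{j-1}(k,H)\le\eta$, then $f_j(k,H)\le\eta^2/2$.*

**PROOF OF LEMMA 4:** The *overrun* of a busy segment is the number of pulls of its last arm after the segment ends. Every pull either belongs to an overrun or lies in a busy segment at or after its first renewal. Thus, in any system with an expected number $\beta$ of busy segments,
$$H=k\beta+E[\text{total overrun}].\tag{8}$$
For $l=j-1$ and $l=j$, let $\rho_l(i)$ be the expected overrun of the current segment in the pure $l$-system, given a renewal in state $i$. Put $\rho_l=\max_i\rho_l(i)$. The hypothesis and (8) give $\rho_{j-1}\ge39k$.

Now let $\beta$ refer to the mixed $j$-system, and let $V$ be the expected total overrun on decoys. Choose $i<j$ with $\rho_{j-1}(i)=\rho_{j-1}$. After a renewal in state $i$, the two sequences agree until the segment ends. Its last arm is therefore a decoy with probability $\frac13$, and in that case overruns as in the pure $(j-1)$-system. By Lemma 3,
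$$V\ge\beta\rho_{j-1}/12\ge3k\beta.$$

Write $V=V_1+V_0$, according as the pulls fall in active or inactive segments. Each active pull of a decoy costs at least $\gamma$. Applying (4) conditionally on the $U_t$ gives $\gamma V_1\le2\Delta H$.

After any pull, the next time changes from active to inactive, or the reverse, with conditional probability $1/(2k)$. So $V_1/(2k)$ and $V_0/(2k)$ are the expected numbers of changes of the two kinds that follow a pull in a decoy's overrun. Within one overrun the two kinds alternate, whence $V_0\le V_1+2k\beta$. Thus $3k\beta\le V\le4\Delta H/\gamma+2k\beta$, and so
$$k\beta\le4\Delta H/\gamma,\qquad V\le12\Delta H/\gamma.\tag{9}$$
By (8), the expected total overrun on nondecoys is at least $H/2$.

We claim that this last expectation is at most $\beta\rho_j$. An inactive busy segment contributes at most $\frac23\rho_j$, because the sequences agree on it. In an active segment the state is always $j$, and the remaining length is memoryless. Each nondecoy started there thus has the same probability $q$ of being the segment's last arm, and makes the same expected contribution $g$ to the overrun. In the pure system an average of $1/q$ arms are started in such a busy segment, so $\rho_j(j)=g/q$. In the mixed system the average number of nondecoys started is at most $1/q$, since at most one can be last. This proves the claim.

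With (9), we conclude that $\rho_j\ge H/(2\beta)\ge k\gamma/(8\Delta)$.

Finally, apply Lemma 3 to the pure $j$-system and a state attaining $\rho_j$. If $\beta'$ is its expected number of busy segments, then (8) gives $H\ge\beta'\rho_j/4$. Hence
$$f_j(k,H)\le4k/\rho_j\le32\Delta/\gamma=2^{-12}<\eta^2/2.\qquad■$$

To finish the proof of Theorem 2, we need an initial range of scales. Let $e_y(k)$ be the expected number of pulls, before the first $k$-mark, of an arm started at time 1 with constant success probability $y$.

Take the constant triple $y,\,y+\gamma,\,y+\gamma$ and stop at the first $N$-mark. By Wald's equation and (4),
$$\gamma N\,\frac{e_y(N)}{e_y(N)+2e_{y+\gamma}(N)}\le2\Delta N.$$
Thus $e_{y+\gamma}(N)\ge2e_y(N)$. Taking $8m$ such steps from $y=0$ gives
$$e_{1/4}(2^{2^m})\ge256^m$$
for all large $m$. There are consequently arbitrarily large $m$ with $e_{1/4}(N^4)\ge40\,e_{1/4}(N^2)$. Fix one.

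In the pure 0-system, a busy $k$-segment contains an average of $k/e_{1/4}(k)$ renewals. Counting renewals before the first $H$-mark shows that $f_0(k,H)=e_{1/4}(k)/e_{1/4}(H)$. So $f_0(k_1,H_1)\le\eta$ for $k_1=N^2$ and $H_1=N^4$.

Suppose that $j\le m+1$ and $f_{j-1}(k_j,H_j)\le\eta$. Then $H_j>Sk_j$ by (7), and Lemma 4 gives $f_j(k_j,H_j)\le\eta^2/2$. By (6) and (7),
$$f_j(Sk_j,H_j)\le\eta^2.$$
Split the range from $Sk_j$ to $H_j$ at its geometric mean. By (6), one of the two parts, with endpoints $k_{j+1}$ and $H_{j+1}$, satisfies $f_j(k_{j+1},H_{j+1})\le\eta$. Moreover,
$$k_{j+1}\ge Sk_j,\qquad H_{j+1}/k_{j+1}\le\sqrt{H_j/k_j}.$$
Since $H_1/k_1=2^{2^{m+1}}$, the ratio is at most 2 after $m+1$ steps. This contradicts (7). ■

The policy of [6], which also never returns to an arm, applies to the three-sequence problems of Theorem 2. Its regret is of smaller order than $n/\log\log n$. The iterated logarithm is therefore the price of forgetting everything at a switch, and is not caused by the lack of recall.

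## 4. THE ALMOST SURE CRITERION

Theorem 1 concerns the expected average reward. Say that a policy is *almost surely optimal* for $\mu$ if $\liminf_n\bar X_n\ge c$ with probability one. For constant sequences this is the criterion of [7].

**THEOREM 3:** *Every stationary policy fails to be almost surely optimal for some $\mu$ supported on at most three sequences.*

The proof combines the necessary condition of [7], that holding times have infinite mean, with a phenomenon going back to Kesten [8]: one such holding time is infinitely often larger than all its predecessors together.

**PROOF:** Let $\tau$ be the holding time on an arm with constant success probability $\frac12$, and put $a(t)=E\min(\tau,t)$. If $E\tau<\infty$, then, as observed in [7], the policy fails for the uniform distribution on the constants $\frac14$ and $\frac12$. We may therefore assume that $a(t)\to\infty$.

We may also assume that an arm with $\liminf\bar\theta_n<1$ is almost surely discarded, whenever it is started. Otherwise the policy fails for the uniform distribution on a shift of that sequence and the constant 1.

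We construct three equally likely sequences. They equal $\frac12$ except where we set them to 1, and the first is always $\frac12$. On $(0,4]$, set the second and third to 1 at time 1 only. Then proceed in rounds of two kinds.

- An *ordinary* round occupies $(t,5t]$. The second and third sequences equal 1 on $(t,2t]$.
- A *special* round occupies $(t,9t]$. The second sequence equals 1 on $(t,2t]$, and the third equals 1 on $(t,3t]$.

The third sequence dominates the others. Its proportion of ones is always at least $\frac14$, with equality at the end of each round. Hence $c=\frac58$.

Call a round *missed* if there are at least $t$ times in it at which the third sequence equals 1 and the arm pulled has success probability $\frac12$. At the end of a missed round, the average success probability of all pulls so far is at most $\frac58-\frac1{18}$. By the strong law for bounded martingale differences, it suffices to make infinitely many rounds missed with positive probability.

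Choose the kinds of the rounds successively. Consider the event that the arm pulled at time $2t$ was started after all earlier special rounds and is kept through time $3t$. Make the round special if this event would have probability at least $\frac14$ were the round ordinary. By symmetry between the second and third types, a special round is missed with probability at least $\frac18$. If there are infinitely many special rounds, Fatou's lemma completes the proof.

Otherwise, the rounds are eventually $(t_i,5t_i]$ with $t_{i+1}=5t_i$. Let $A_i$ be the event of a renewal in $(2t_i,3t_i]$. Every arm is eventually discarded, so $P(A_i)\ge\frac12$ for all large $i$.

Condition on the history up to the first such renewal. All sequences equal $\frac12$ for the next $t_i$ times, during which, by Wald's equation, at least $t_i/a(t_i)$ arms are started on average. If one of them is of the first type and is kept for $8t_i$ pulls, the next round is missed. At most one can be kept so long. This event is decided by time $2t_{i+1}$, and its conditional probability is at least
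$$q_i\equiv\frac{t_iP\{\tau\ge8t_i\}}{3a(t_i)}\ge\frac{a(40t_i)-a(8t_i)}{96\,a(8t_i)}\ge\frac1{96}\ln\frac{a(8t_{i+1})}{a(8t_i)}.$$
Thus $\sum q_i=\infty$.

Any weighted average of the indicators of the $A_i$, over large $i$, exceeds $\frac14$ with probability at least $\frac13$. So $\sum q_i1_{A_i}=\infty$ with probability at least $\frac13$. On that event, Lévy's conditional Borel–Cantelli lemma (see [5]) gives infinitely many missed rounds. ■

The obstacle is the occasional very long holding time, and a count of the arms is enough to remove it. Let $J(i)$ be the largest $J\ge1$ with $L_{J+1}^4\le i$, or 1 if there is none.

**THEOREM 4:** *The policy without memory that applies the rule of $\pi_{J(i)}$ to the $i$th arm is almost surely optimal for every $\mu$.*

**PROOF:** Fix $\varepsilon>0$. Let $p$ be the probability of $\{\liminf\bar\theta_n>c-\varepsilon\}$, let $\nu$ be $\mu$ conditioned on this event, and put $r_t=E_\nu\theta_t$. By Fatou's lemma, it suffices to show that, almost surely,
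$$\limsup_n\frac1n\sum_{t\le n}(r_t-X_t)\le0.\tag{10}$$

Divide time into *runs*. A run that begins with arm $i$, where $J(i)=J$, ends at the first discard after it has lasted at least $L_{J+1}$ pulls. It contains at most $L_{J+1}$ arms and at most $2L_{J+1}$ pulls. If it is the $b$th run and $b$ is large, then $L_{J+1}^4\le i\le bL_{J+1}$, so $L_{J+1}\le b^{1/3}$.

Call the run *regular* if $J(i+L_{J+1})=J$. For each $J$, at most $L_{J+1}$ runs are irregular. The irregular runs among the first $b$ therefore have total length $O(b^{2/3})$.

During a regular run the policy is $\pi_J$. Apply (1) to the shifted sequences, with $n=L_{J+1}$ and $h=J$. The conditional expectation of the run's loss is at most
$$C\log(2/p)\,\frac{L_{J+1}}{\log J}+L_J=o(L_{J+1}),$$
a vanishing fraction of its length.

The losses of the runs, less their conditional expectations, are martingale differences of size $O(b^{1/3})$. Since $\sum b^{2/3}/b^2<\infty$, the sum of the first $b$ of them is almost surely $o(b)$. The first $b$ runs contain at least $b$ pulls, and an unfinished run contributes only $O(b^{1/3})$. This proves (10). ■

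Three questions remain. We have not determined the optimal dependence on $p$ in Theorem 1. Theorem 2 uses one stopping rule at many horizons, so it does not cover rules designed for a single known horizon. Finally, the averages $\bar\theta_n$ in the proof of Theorem 3 oscillate, and we do not know whether a stationary policy can be almost surely optimal for all distributions under which they converge.

### References

1. Auer, P., Cesa-Bianchi, N., Freund, Y., & Schapire, R.E. (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing* 32: 48–77.
2. Berry, D.A., Chen, R.W., Zame, A., Heath, D.C., & Shepp, L.A. (1997). Bandit problems with infinitely many arms. *Annals of Statistics* 25: 2103–2116.
3. Brukhim, N., Cesa-Bianchi, N., & Ciliberto, C. (2026). Lookahead identification in adversarial bandits: Accuracy and memory bounds. arXiv:2603.00803.
4. Drucker, A. (2013). High-confidence predictions under adversarial uncertainty. *ACM Transactions on Computation Theory* 5(3): Article 12.
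5. Durrett, R. (2019). *Probability: Theory and examples*, 5th ed. Cambridge: Cambridge University Press.
6. Feige, U., Koren, T., & Tennenholtz, M. (2017). Chasing ghosts: Competing with stateful policies. *SIAM Journal on Computing* 46: 190–223. arXiv:1407.7635.
7. Herschkorn, S.J., Peköz, E., & Ross, S.M. (1996). Policies without memory for the infinite-armed Bernoulli bandit under the average-reward criterion. *Probability in the Engineering and Informational Sciences* 10: 21–28.
8. Kesten, H. (1970). The limit points of a normalized random walk. *Annals of Mathematical Statistics* 41: 1173–1205.
9. Mallows, C.L. & Robbins, H. (1964). Some problems of optimal sampling strategy. *Journal of Mathematical Analysis and Applications* 8: 90–103.
10. Peköz, E.A. (2003). Some memoryless bandit policies. *Journal of Applied Probability* 40: 250–256.
11. Xu, X. & Zhao, Q. (2020). Memory-constrained no-regret learning in adversarial bandits. arXiv:2002.11804.
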